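# A necessary and sufficient junction condition for solution differentiability in regular control problems with control–state constraints

Claude

*Autonomous unpublished manuscript*

We consider a $C^\infty$ control problem with mixed control–state constraints. Its extremal is assumed to satisfy linear independence, the strict Legendre–Clebsch condition, strict complementarity almost everywhere and a Riccati condition, and to have a regular shooting matrix. We attach to it a *junction index* $\kappa\in\{1,2,\dots,\infty\}$. For $2\le\ell\le\infty$, the solution is continuously differentiable near the nominal parameter under every, possibly time-dependent, $C^\ell$-perturbation if and only if $\kappa<\ell$. For $\kappa<\infty$, the best Hölder exponent of the sensitivity differentials valid for all $C^\infty$-perturbations is $1/\kappa$.

For one constraint, the non-tangential junction condition of Maurer and Pesch therefore cannot be weakened for $C^2$-perturbations, and each further derivative of the data permits exactly one further order of tangency. For three constraints with a common junction point the condition is no longer sufficient. With the number of controls as part of the input, deciding solution differentiability is coNP-complete in a class of linear–quadratic problems.

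**Keywords:** Parametric control problems, mixed control–state constraints, solution differentiability, tangential junctions, shooting techniques, Hölder continuity.

## 1. Introduction

We ask which behaviour at junction points is needed for optimal solutions to be $C^1$-functions of a parameter. For $p$ in a Banach space $P$, problem $OC(p)$ is to minimize

$$J(x,u,p)=g(x(b),p)+\int_a^b L(t,x,u,p)\,dt \tag{1}$$

over essentially bounded controls, subject to

$$\dot x=f(t,x,u,p),\qquad x(a)=\varphi(p),\qquad \psi(x(b),p)=0, \tag{2}$$

$$C(t,x,u,p)\le 0 . \tag{3}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $\psi\in\mathbb R^r$ and $C\in\mathbb R^s$. Local minima refer to the $L^\infty$-norm of $(x,u)$.

We fix a *nominal problem* with $C^\infty$ data and one of its extremals. A *$C^\ell$-perturbation*, $2\le\ell\le\infty$, is any family $OC(p)$ such that $OC(p_0)$ is the nominal problem and the data are jointly of class $C^\ell$ near the nominal trajectory. Explicit dependence on $t$ is allowed.

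**Solution differentiability with a fixed structure.** Maurer and Pesch 1994, Theorem 5.1, treat a scalar control, a scalar constraint and autonomous $C^2$ data. They prove that the state and the adjoint are $C^1$ in a neighborhood of $p_0$. Besides regularity and second order conditions, they assume that the constraint is met non-tangentially, which is their condition (A3). In their conclusion they state that the results extend to several constraints, each acting on one control component. Malanowski and Maurer 1996 develop the vector-valued theory under conditions that keep the sequence of arcs fixed; see Kaya and Maurer 2023 for a recent review.

**Results without junction conditions.** Lipschitz stability needs no junction condition (Dontchev et al. 1995) and has been characterized by Dontchev and Malanowski 1999. Directional and Bouligand derivatives at a given parameter are studied in Malanowski 1995 and Griesse, Grund and Wachsmuth 2008. These results do not give a continuous derivative on a neighborhood. In finite dimensions that property is characterized by a form of strict complementarity; compare Hang and Sarabi 2023. This criterion does not transfer to (1)–(3), where strict complementarity fails at every junction point.

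**Changes of structure.** Bonnans and Hermant 2008 analyze touch points of a first order state constraint. Lamakani and Pistikopoulos 2026 describe the parameters at which the structure of a linear–quadratic solution changes. For continuous piecewise smooth flows, quadratic grazing of one switching surface is known to produce a term of order $3/2$ (di Bernardo, Budd and Champneys 2001). This is the model for the case $\kappa=2$ below.

**The junction index.** We give what is, to our knowledge, the first necessary and sufficient junction condition for $C^1$-dependence. At a junction point we continue the extremal with *every* possible active set, including those that the nominal solution never uses. The index $\kappa$ is the largest order of contact that occurs. Under assumptions (B1)–(B4) of Sections 2 and 3, Theorem 5.1 states that

$$\text{the solution is }C^1\text{ near }p_0\text{ for every }C^\ell\text{-perturbation}\iff\kappa<\ell ,$$

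and gives the exact Hölder exponent $1/\kappa$ for $C^\infty$-perturbations when $\kappa<\infty$. The negative statements hold for *each* nominal problem. The proof has two steps.

**First step.** Section 4 bounds the number of junction points of perturbed trajectories. Bounds of this kind are known for piecewise analytic systems (Sussmann 1982, Shen 2010). We need one for data with only $\kappa+1$ derivatives.

**Second step.** Section 5 constructs a perturbation that forces the solution onto any chosen active set, and then flattens the contact.

**Examples.** Section 6 shows that three simultaneous non-tangential junctions are compatible with every index $2\le\kappa\le\infty$. Hence the vector-valued extension stated by Maurer and Pesch fails without a further hypothesis. The same construction gives the complexity result. A last example shows that the exponent $1/(d+1)$, which Theorem 5.3 obtains for generic families with $d$ parameters, is optimal.

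## 2. The boundary value problem and the junction index

Let $H=L+\lambda^*f$, $\tilde H=H+\mu^*C$ and $z=(x,\lambda)$, where $*$ denotes transposition. An *extremal* is a solution $(z,u,\mu,\nu)$ of

$$\dot x=f,\qquad \dot\lambda=-\tilde H_x^*, \tag{4}$$

$$\tilde H_u=0,\qquad \mu\ge0,\qquad C\le0,\qquad \mu^*C=0, \tag{5}$$

$$\mathcal B:=\big(x(a)-\varphi,\ \psi(x(b),p),\ \lambda(b)-(g+\nu^*\psi)_x^*(x(b),p)\big)=0 . \tag{6}$$

Put $\sigma=\mu+C$, so that $\mu=\sigma^+$ and $C=-\sigma^-$ componentwise. We call $t$ a *junction point* if some $\sigma_i(t)$ vanishes. This includes contact points and zeros of a multiplier inside a boundary arc. The letter $K$ denotes constants that may change from line to line.

**Assumptions on the nominal extremal.**

Let $(z_0,u_0,\mu_0,\nu_0)$ be the nominal extremal, with $u_0$ and $\mu_0$ continuous. Along it set $I_+(t)=\{i:\sigma_i(t)>0\}$ and $I_0(t)=\{i:\sigma_i(t)=0\}$.

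**(B1)** For each $t$, the gradients $C_{i,u}$, $i\in I_+(t)\cup I_0(t)$, are linearly independent.

**(B2)** For each $t$, $\tilde H_{uu}$ is positive definite on $\{v: C_{i,u}v=0,\ i\in I_+(t)\}$.

**(B3)** The junction points form a nonempty set of measure zero.

We use the following theorem of Robinson 1980. If a Kuhn–Tucker point of a program with $C^2$ data satisfies the conditions in (B1) and (B2), then for nearby parameters there is exactly one nearby Kuhn–Tucker point, and it is a Lipschitz function of the parameters.

By compactness, (5) thus has a locally unique Lipschitz solution $(u,\mu)(t,z,p)$ in a tube around $(t,z_0(t),p_0)$. It minimizes $H$ among feasible controls within a fixed distance of $u_0(t)$. Indeed, minimizers over a small closed ball converge to the strict nominal minimizer, and so are nearby Kuhn–Tucker points. Let $h(t,z,p)$ be the minimal value and write $\nabla^\sharp h=(h_\lambda,-h_x)^*$. By the envelope formula, (4) and (5) become the Lipschitz equation

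$$\dot z=F(t,z,p),\qquad F=\nabla^\sharp h . \tag{7}$$

**Modes.**

Fix $\tau\in[a,b]$, write $I_+=I_+(\tau)$ and $I_0=I_0(\tau)$, and work near the *base point* $(\tau,z_0(\tau),p_0)$. For disjoint sets $S,G\subset I_0$ and small $\eta\in\mathbb R^G$, consider

$$\tilde H_u=0,\qquad C_j=0\ \ (j\in I_+\cup S),\qquad \mu_G=\eta,\qquad \mu_j=0\ \ (j\notin I_+\cup S\cup G). \tag{8}$$

By (B1), (B2) and the implicit function theorem, (8) determines $(u,\mu)$ as a $C^{\ell-1}$-function of $(t,z,p,\eta)$. The solution $(u^S,\mu^S)$ for $\eta=0$ is called *mode $S$*. Let $F^S$ be the corresponding right side of (4), and define

$$w_i^S=\mu_i^S\quad(i\in S),\qquad w_i^S=-C_i(t,x,u^S,p)\quad(i\in I_0\setminus S).$$

Near the base point, the solution of (5) always equals one of the modes. It equals mode $S$ exactly where all $w_i^S\ge0$, and there $|\sigma_i|=w_i^S$.

**LEMMA 2.1** *(1) The solution of (8) satisfies*

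$$C_G=-w^S_G-R\,\eta , \tag{9}$$

*where the matrix $R(t,z,p,\eta)$ is continuous. Its value $R_0$ at the base point and $\eta=0$ is symmetric positive definite.*

*(2) Let $S'$ arise from $S$ by adding or removing the index $i$. There are continuous functions $\varrho>0$ and $W$ with*

$$w_i^{S'}=-\varrho\,w_i^S,\qquad F^{S'}=F^S-w_i^S\,W . \tag{10}$$

*Where $w_i^S=0$, the vector $W$ is $\nabla^\sharp w_i^S$ times a nonzero scalar.*

PROOF. Let $D(t,z,p,\eta)$ be the value of $\tilde H$ at the solution of (8). Then $D_\eta^*=C_G$, and $\nabla^\sharp D$ is the right side of (4). So (9) holds with $R=-\int_0^1D_{\eta\eta}(\theta\eta)\,d\theta$.

Let $v$ be the derivative of $u$ in a direction $\bar\eta\neq0$ at the base point. Differentiating (8) shows that $v\ne0$, by (B1), and that $C_{j,u}v=0$ for $j\in I_+\cup S$. It also gives $\bar\eta^*R_0\bar\eta=-\bar\eta^*C_{G,u}v=v^*\tilde H_{uu}v$, which is positive by (B2).

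Statement (2) is symmetric in $S$ and $S'$, so let $i\notin S$ and $G=\{i\}$. Mode $S'$ solves (8) with $\eta=w_i^{S'}$ and $C_i=0$. Hence (9) gives the first identity. The second follows from

$$F^{S'}-F^S=\eta\int_0^1\nabla^\sharp D_\eta(\theta\eta)\,d\theta,\qquad D_\eta(0)=-w_i^S .\qquad\blacksquare$$

We shall also use the positively homogeneous map

$$\Phi(\sigma)=R_0\sigma^+-\sigma^-,\qquad\sigma\in\mathbb R^G .$$

The equation $\Phi(\sigma)=c$ is the Kuhn–Tucker system for minimizing $\frac12\eta^*R_0\eta-c^*\eta$ over $\eta\geq0$. Thus $\Phi$ is bijective and has a Lipschitz inverse.

**The junction index.**

Let $z^S$ solve $\dot z=F^S(t,z,p_0)$ with $z(\tau)=z_0(\tau)$. We do not require it to be feasible. The function

$$\gamma_i^S(t)=w_i^S(t,z^S(t),p_0)$$

vanishes at $\tau$. Let $k(\tau,S,i)\in\{1,2,\dots,\infty\}$ be the order of this zero. With $X^S=\partial_t+F^S\cdot\nabla_z$, it is the first $j$ for which $(X^S)^jw_i^S\neq0$ at the base point. The *junction index* is

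$$\kappa=\sup\{k(\tau,S,i):\ \tau\in[a,b],\ S\subset I_0(\tau),\ i\in I_0(\tau)\}. \tag{11}$$

It depends only on the nominal problem and extremal. The modes at times near $\tau$ are among the modes at $\tau$. Hence $\max_{S,i}k(\tau,S,i)$ is upper semicontinuous on the compact set of junction points, and the supremum is attained.

If $\gamma_i^S=O(|t-\tau|^k)$, then (10) and Gronwall's inequality give $z^{S'}-z^S=O(|t-\tau|^{k+1})$. Therefore

$$\gamma_i^{S'}=-\varrho\,\gamma_i^S+O(|t-\tau|^{k+1}). \tag{12}$$

So $\gamma_i^S$ and $\gamma_i^{S'}$ have the same order. If it is finite, their leading coefficients have opposite signs. In particular, it suffices to take $i\notin S$ in (11).

## 3. Shooting, the Riccati equation and local optimality

The results of this section are essentially known. We prove them because the structure of the solution is not fixed here. Let $z(t,\omega)$, $\omega=(\zeta,p)$, solve (7) with $z(a)=\zeta$, and put $\omega_0=(z_0(a),p_0)$. Near $\omega_0$, the functions $z$, $u$, $\mu$ and $\sigma$ are Lipschitz in $\omega$, uniformly in $t$.

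**LEMMA 3.1** *Assume (B1) and (B2), and let $\omega$ be near $\omega_0$. If the junction points of $z(\cdot,\omega)$ form a null set, then the map $\omega\mapsto(z,u,\mu)\in W^{1,1}\times L^1\times L^1$ is strictly differentiable at $\omega$.*

PROOF. Put $Y=(F,u,\mu)$. If $t$ is not a junction point, $Y$ coincides with a single mode near $(t,z(t,\omega),p)$. Its derivative $DY(t)$ with respect to $(z,p)$ is bounded by the Lipschitz constant of $Y$. For $\omega',\omega''\to\omega$, the quotient

$$\frac{|Y(t,z',p')-Y(t,z'',p'')-DY(t)(z'-z'',p'-p'')|}{|\omega'-\omega''|}$$

is bounded and tends to zero for almost every $t$. It therefore tends to zero in $L^1$. Gronwall's inequality gives the claim, the derivative of $z$ being the solution of the variational system. ∎

By (B3), the *shooting matrix* $\partial\mathcal B/\partial(\zeta,\nu)$ exists at the nominal solution, and the Hessian of $h$ exists almost everywhere along it. Set $\Gamma=(g+\nu_0^*\psi)_{xx}(x_0(b),p_0)$ and

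$$\mathcal H(t,Q)=h_{xx}+h_{x\lambda}Q+Qh_{\lambda x}+Qh_{\lambda\lambda}Q .$$

**(B4)** The shooting matrix is regular. The Riccati equation $\dot Q=-\mathcal H(t,Q)$ has a symmetric solution on $[a,b]$ with $\Gamma-Q(b)\ge0$ on $\ker\psi_x(x_0(b),p_0)$.

These are hypotheses (c) and (d) of Maurer and Pesch 1994, Theorem 5.1. Regularity of the shooting matrix implies that $\psi_x$ has rank $r$.

**THEOREM 3.2** *Assume (B1)–(B4) and consider a $C^2$-perturbation. For $p$ near $p_0$ there is a unique extremal $\Sigma(p)=(z,u,\mu,\nu)$ uniformly close to the nominal one. It is Lipschitz in $p$ and provides a local minimum of $OC(p)$. As a map into $\mathcal X=W^{1,1}\times L^1\times L^1\times\mathbb R^r$, $\Sigma$ is differentiable at $p_0$.*

PROOF. Everything except optimality follows from Lemma 3.1 and the implicit function theorem for strictly differentiable maps. For optimality we use the Hamilton–Jacobi argument of Maurer and Pickenhain 1995.

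Let $K$ be a Lipschitz constant of $\nabla_zh$. Let $E$ be an open set of measure less than $\varepsilon$ that contains the nominal junction points. For small $\varepsilon>0$, continuous dependence gives a solution on $[a,b]$ of

$$\dot{\hat Q}=-\mathcal H(t,\hat Q)+\varepsilon I\ \text{ off }E,\qquad \dot{\hat Q}=K(I+\hat Q^2)\ \text{ on }E,\qquad \hat Q(b)=Q(b)-\varepsilon I .$$

Denote the extremal at $p$ by $\bar x,\bar\lambda,\bar u$. For a nearby feasible pair $(x,u)$, put $\xi=x-\bar x$ and $\hat\lambda=\bar\lambda+\hat Q\xi$. Since $L+\hat\lambda^*f\ge h(x,\hat\lambda)$,

$$L(x,u)-L(\bar x,\bar u)+\frac d{dt}\Big(\bar\lambda^*\xi+\tfrac12\xi^*\hat Q\xi\Big)\ \ge\ h(x,\hat\lambda)-h(\bar x,\bar\lambda)-h_x\xi-h_\lambda\hat Q\xi+\tfrac12\xi^*\dot{\hat Q}\xi .$$

On $E$, the right side is nonnegative by the choice of $K$. Off $E$, it is nonnegative by Taylor's formula, because there the Hessian of $h$ is uniformly close to the nominal one. Integrating and using (6), we get

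$$J(x,u,p)-J(\bar x,\bar u,p)\ge\tfrac12\xi(b)^*(\Gamma-\hat Q(b))\xi(b)-o(1)|\xi(b)|^2$$

as $p\to p_0$ and $\xi\to0$. Feasibility gives $|\psi_x(x_0(b),p_0)\xi(b)|=o(1)|\xi(b)|$. Since $\Gamma-\hat Q(b)$ is positive definite on $\ker\psi_x$, the right side is nonnegative. ∎

## 4. A uniform bound for the number of junction points

A perturbed trajectory may switch between many modes, whereas $\kappa$ is defined by trajectories that keep one mode. The next lemma connects the two. Its change of variables is a block version of the factorization of differential operators in Pólya 1922.

Call a vector function $v$ on an interval *$(\varepsilon,N)$-straight* if deleting at most $N$ points leaves intervals on each of which $v\neq0$ and $v/|v|$ stays within $\varepsilon$ of some unit vector.

**LEMMA 4.1** *Given $k\geq1$, $K$, $\varepsilon>0$ and the dimension, there are $\delta>0$ and $N$ with the following property. On an interval of length at most $\delta$, let $c_0,\dots,c_{k-1}$ be Lipschitz vector functions and let $c_k$ be continuous. Suppose that*

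$$|\dot c_j-c_{j+1}|\le K|c_0|\quad\text{a.e. for }j<k,\qquad |c_k-\bar c|\le\delta|\bar c|$$

*with a constant vector $\bar c\ne0$. Then $c_0$ is $(\varepsilon,N)$-straight.*

PROOF. *Integration preserves straightness.* Let $v$ be Lipschitz with $\dot v=B(t)y$, where $y$ is $(\epsilon,N)$-straight and $|B-I|\le\epsilon<1/8$. We claim that $v$ is $(13\epsilon,N')$-straight, with $N'$ depending only on $N$ and $\epsilon$.

Take one of the intervals for $y$, with unit vector $e$. Let $t_*$ minimize $|v|$ on its closure, and put $\theta(t)=\int_{t_*}^t|y|$. Then

$$|v(t)-v(t_*)-\theta e|\le2\epsilon|\theta|,\qquad (1-2\epsilon)|\theta|\le|v(t)-v(t_*)|\le2|v(t)| .$$

For $t\ne t_*$ it follows that $v(t)\neq0$ and that $v(t)$ differs from $v(t_*)+\theta e$ by at most $6\epsilon|v(t)|$. So the latter vector is also nonzero, and the two directions differ by at most $12\epsilon$. The direction of $v(t_*)+\theta e$ either moves monotonically along an arc of length at most $\pi$, or is constant on each side of $t_*$. Cutting at $t_*$ and at no more than $\pi/\epsilon+1$ further points proves the claim.

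*Removal of the error terms.* The vector $c=(c_0,\dots,c_{k-1})$ satisfies

$$\dot c=(T+A(t))c+(0,\dots,0,c_k).$$

Here $T$ is the upper block shift, and $A$ is bounded, measurable and zero outside its first block column. A fundamental matrix of $T+A$ has the form $I+O(\delta)$. It therefore factors as $\Lambda U$, with $\Lambda$ block lower triangular and $U$ block upper triangular with identity diagonal. Both factors are Lipschitz and equal to $I+O(\delta)$. Differentiation gives

$$\dot UU^{-1}=\Lambda^{-1}\big((T+A)\Lambda-\dot\Lambda\big).$$

The left side is strictly block upper triangular. The right side vanishes above the first superdiagonal, and its blocks on that superdiagonal are $\Lambda_{jj}^{-1}\Lambda_{j+1,j+1}$. These are therefore the only nonzero blocks. For $v=\Lambda^{-1}c$ and $v_k:=c_k$ we obtain

$$\dot v_j=(I+O(\delta))\,v_{j+1}\quad(j<k),\qquad c_0=(I+O(\delta))\,v_0 .$$

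Choose $\epsilon$ with $(13^k+2)\epsilon<\min(\varepsilon,1/8)$. For small $\delta$, the $O(\delta)$ terms are at most $\epsilon$, and $v_k$ is $(\epsilon,0)$-straight. Now apply the claim $k$ times. ∎

**THEOREM 4.2** *Assume (B1) and (B2), and consider a $C^\ell$-perturbation with $\kappa<\ell$. For $\omega$ near $\omega_0$, the number of junction points of $z(\cdot,\omega)$ is uniformly bounded, and*

$$\operatorname{meas}\{t:\ \min_i|\sigma_i(t,\omega)|\le\rho\}\le K\rho^{1/\kappa}\qquad(0<\rho\le1). \tag{13}$$

PROOF. By compactness it suffices to treat a short interval around a fixed $\tau$, on which the trajectories stay near the base point. There the $\sigma_i$ with $i\notin I_0$ are bounded away from zero. We prove the following statement by induction on $|G|$.

*If $G\subset I_0$ and no $\sigma_i$ with $i\in I_0\setminus G$ vanishes on a subinterval $\Delta$, then $\Delta$ contains at most $N_{|G|}$ junction points.*

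Clearly $N_0=0$. Let $G\neq\emptyset$, and let $S$ consist of those $i\in I_0\setminus G$ with $\sigma_i>0$ on $\Delta$. There are finitely many pairs $(S,G)$, so the choices below can be made for all of them at once.

On $\Delta$, the solution of (5) solves (8) with $\eta=\sigma_G^+$. Put $c_0=-w_G^S$. Then (9) reads

$$c_0=R\sigma_G^+-\sigma_G^- .$$

Since $R$ is close to $R_0$ and $\Phi^{-1}$ is Lipschitz, we get

$$|\sigma_G|\le K|c_0|,\qquad |F-F^S|\le K|c_0|,\qquad |\sigma_G-\Phi^{-1}(c_0)|\le\varepsilon|c_0| . \tag{14}$$

Here $K$ is fixed, while $\varepsilon$ can be made arbitrarily small by shrinking the neighborhood of the base point.

Let $k=\min_{i\in G}k(\tau,S,i)\le\ell-1$ and $c_j=(X^S)^jc_0$. These functions are $C^1$ for $j<k$, and $c_k$ is continuous and nonzero at the base point. Along the trajectory, for $j<k$,

$$\dot c_j=c_{j+1}+\nabla_zc_j\,(F-F^S)=c_{j+1}+O(|c_0|).$$

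By Lemma 4.1, $c_0$ is $(\varepsilon,N)$-straight on $\Delta$ if the neighborhood is small enough. On each resulting piece, (14) shows that $\sigma_G/|c_0|$ stays within $K\varepsilon$ of $\Phi^{-1}(e)$ for some unit vector $e$. These vectors $\Phi^{-1}(e)$ are bounded away from zero. So if $\varepsilon$ is small, some $\sigma_i$ with $i\in G$ has no zero on that piece. The induction hypothesis applies there, and we may take $N_{|G|}=N+(N+1)N_{|G|-1}$. The case $G=I_0$ is the first assertion.

Between consecutive junction points the trajectory follows one mode $S$, and $|\sigma_i|=w_i^S$. The derivative of this function of order $k=k(\tau,S,i)\le\kappa$ is bounded away from zero. If the set where $|\sigma_i|\le\rho$ has measure $\theta>0$ in such an interval, it contains $k+1$ points with mutual distances at least $\theta/(2k)$. The $k$-th divided difference at these points is at most $K\rho\theta^{-k}$ in modulus, and it is bounded away from zero. Hence $\theta\le K\rho^{1/k}$. Summing over the boundedly many intervals gives (13). ∎

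## 5. Solution differentiability and its limits

**THEOREM 5.1** *Let a nominal problem with $C^\infty$ data satisfy (B1)–(B4), and let $\kappa$ be its junction index.*

*(1) If $\kappa<\ell$, then for every $C^\ell$-perturbation the map $\Sigma$ is of class $C^1$ from a neighborhood of $p_0$ into $\mathcal X$. In particular, $x$ and $\lambda$ are $C^1$-functions of $(t,p)$. If also $\ell\ge3$, then $\Sigma$ is of class $C^{1,1/\kappa}$.*

*(2) If $2\le\kappa\le\infty$, there is a $C^\kappa$-perturbation with finitely many parameters for which $p\mapsto z\in C[a,b]$ is not differentiable at a sequence of parameters converging to $p_0$.*

*(3) If $\kappa<\infty$, there is a $C^\infty$-perturbation with finitely many parameters such that on no neighborhood of $p_0$ is $p\mapsto z\in C[a,b]$ of class $C^2$, or of class $C^{1,\alpha}$ with $\alpha>1/\kappa$.*

*Consequently, for $2\le\ell\le\infty$, the solution is $C^1$ near $p_0$ for every $C^\ell$-perturbation if and only if $\kappa<\ell$.*

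PROOF OF (1). By Theorem 4.2 and Lemma 3.1, the map $\omega\mapsto(z,u,\mu)$ is strictly differentiable at all $\omega$ near $\omega_0$. Hence it is $C^1$. The implicit function theorem applied to (6) shows that $\Sigma$ is $C^1$.

Now let $\ell\ge3$ and $|\omega-\omega'|=\rho$. Then $|\sigma(t,\omega)-\sigma(t,\omega')|\le K\rho$. By (13), outside a set of measure $K\rho^{1/\kappa}$ the two vectors have the same nonzero signs. At such times both trajectories are in the same mode, which is $C^2$, so the two values of $DY(t)$ differ by at most $K\rho$. At the remaining times both values are bounded. Their $L^1$-distance is therefore at most $K\rho^{1/\kappa}$. Gronwall's inequality transfers this estimate to the derivative of $\omega\mapsto(z,u,\mu)$. The formula for the derivative of an implicit function transfers it to $\Sigma'$.

PROOF OF (2) AND (3). Choose $(\tau,S,i)$ with $k(\tau,S,i)=\kappa$, and write $\gamma=\gamma_i^S$. We assume $\tau<b$ and work to the right of $\tau$. If $\tau=b$, the same argument applies to the left. By (12) we may assume that $i\in S$ in case (2), and that $\gamma\ge0$ just to the right of $\tau$ in case (3).

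*Step 1: the perturbation.* Given functions $\pi_j(t,x)$, $j\in I_0$, make the replacements

$$L\to L+\sum_{j\in S}\pi_jC_j,\qquad C_j\to C_j+\pi_j\quad(j\in I_0\setminus S). \tag{15}$$

In mode $S$ we have $C_j=0$ for $j\in S$ and $\mu_j=0$ for $j\in I_0\setminus S$. Hence (15) leaves $u^S$ and $F^S$ unchanged and replaces each $w_j^S$ by $w_j^S-\pi_j$.

Take the parameter $p=(\varepsilon,q,\beta)\in\mathbb R\times\mathbb R\times\mathbb R^{2n+r}$ with $p_0=0$, and put

$$\pi_j=-\varepsilon\quad(j\ne i),\qquad \pi_i=q+\varepsilon\,(x_1-\hat x_1(t)).$$

Here $\hat x_1$ is a smooth function that equals the first component of $z^S$ near $\tau$. We also make the replacements

$$\varphi\to\varphi+\beta_1,\qquad \psi\to\psi-\beta_2,\qquad g\to g+\beta_3^*x, \tag{16}$$

which change $\mathcal B$ into $\mathcal B-\beta$. This is the perturbation for (3).

For (2), let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Add to $L$ the further term

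$$\gamma(t)\,C_i\;\chi\!\Big(\frac{t-\tau}\varepsilon\Big)\,\chi\!\Big(\frac{C_i}\varepsilon\Big), \tag{17}$$

defined as $0$ for $\varepsilon=0$. On its support, $|t-\tau|\le|\varepsilon|$ and $|C_i|\le|\varepsilon|$. For finite $\kappa$, its derivatives of order $j\le\kappa$ are thus $O(|\varepsilon|^{\kappa+1-j})$. For $\kappa=\infty$, all its derivatives vanish faster than any power of $\varepsilon$. So (17) is jointly of class $C^\kappa$. For fixed $\varepsilon\ne0$ it equals $\gamma(t)C_i$ near $(\tau,x_0(\tau),u_0(\tau))$, where it simply adds $\gamma(t)$ to $\pi_i$.

*Step 2: only one constraint switches.* Fix a small $\varepsilon>0$. At $(t,z,q)=(\tau,z_0(\tau),0)$, the new functions $w_j^S$ equal $\varepsilon$ for $j\ne i$ and $0$ for $j=i$. Near this point only mode $S$ and the mode $S'$ of Lemma 2.1 occur. Write the new $w_i^S$ as $w(t,z)-q$. Lemma 2.1, applied to the perturbed data at this point, gives

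$$F=F^S(t,z)+\big(q-w(t,z)\big)^+\,W(t,z,q). \tag{18}$$

The gradient $\nabla_zw$ is the nominal one minus $\varepsilon$ times the first unit vector. Hence $W_0=W(\tau,z_0(\tau),0)\neq0$, except for at most one value of $\varepsilon$, which we discard. Near $\tau$, the function $\hat\gamma(t)=w(t,z^S(t))$ equals $0$ in case (2) and $\gamma(t)$ in case (3).

*Step 3: the singularity of the flow.* Let $z^S(t)+y(t,q)$ be the trajectory of (18) with $y(\tau,q)=0$. We consider it on a short interval $[\tau,\tau+\delta]$ for small $|q|$. Since $\hat\gamma\ge0$, we have $y=0$ for $q\le0$.

For $q>0$, put $\Pi(t)=\int_\tau^t(q-w)^+$ along the trajectory. We have $\dot y=A(t,q)y+\dot\Pi\,W$ with $A$ bounded. For small $\delta$, variation of constants gives

$$\tfrac12|W_0|\,\Pi(t)\le|y(t,q)|\le2|W_0|\,\Pi(t).$$

Thus $|w-\hat\gamma|\le K\Pi$ and $\dot\Pi\le q+K\Pi$. For small $\delta$ this yields $K\Pi\le q/2$, and then $\dot\Pi\ge(q/2-\hat\gamma)^+$. So for some $c>0$ and all small $q>0$,

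$$|y(\tau+\delta,q)|\ge\begin{cases}c\,q&\text{in case (2)},\\ c\,q^{1+1/\kappa}&\text{in case (3)}.\end{cases} \tag{19}$$

*Step 4: return to the boundary value problem.* Given $(q,\zeta,\nu)$, solve (7) on $[a,b]$ with $z(\tau)=\zeta$. Exactly one $\beta$ makes this trajectory and $\nu$ satisfy the boundary conditions. This defines a Lipschitz map $\Psi(q,\zeta,\nu)=(q,\beta)$. By the uniqueness in Theorem 3.2, its local inverse is the map $(q,\beta)\mapsto(q,z(\tau),\nu)$ given by $\Sigma$. The parameters $p_\varepsilon=(\varepsilon,\Psi(0,z_0(\tau),\nu_0))$ tend to $0$ as $\varepsilon\to0$.

Suppose that $p\mapsto z$ is differentiable at $p_\varepsilon$ in case (2). In case (3), suppose that it is of class $C^2$, or $C^{1,\alpha}$ with $\alpha>1/\kappa$, near $p_\varepsilon$. By (6) and the rank of $\psi_x$, the multiplier $\nu$ has the same regularity, and hence so has $\Psi^{-1}$. The derivative of $\Psi^{-1}$ is invertible because $\Psi$ is Lipschitz. Therefore $\Psi$ has that regularity too, and so has

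$$q\mapsto z\big(\tau+\delta;\ \varepsilon,\Psi(q,z_0(\tau),\nu_0)\big)=z^S(\tau+\delta)+y(\tau+\delta,q).$$

As $y=0$ for $q\le0$, this contradicts (19). ∎

Call a junction point $\tau\in(a,b)$ *non-tangential* if both one-sided derivatives of $\sigma_i$ at $\tau$ are nonzero for all $i\in I_0(\tau)$. For one constraint, this means that $\tau$ is an entry or exit point satisfying (A3) of Maurer and Pesch.

**COROLLARY 5.2** *In Theorem 5.1, suppose that all junction points lie in $(a,b)$ and that $|I_0(t)|\le2$ for all $t$. Then the solution is $C^1$ near $p_0$ for every $C^2$-perturbation if and only if all junction points are non-tangential.*

PROOF. We show that non-tangentiality is equivalent to $\kappa=1$. If $\kappa=1$, then by Theorem 4.2 the nominal solution follows one mode on each side of $\tau$. There $\sigma_i=\pm\gamma_i^S$, which has a simple zero.

For the converse, apply (9) and (14) with $S=\emptyset$ and $G=I_0$. Let $\dot c$ be the derivative of $c_0$ along $z_0$ at $\tau$. Then

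$$\dot\sigma_G(\tau^+)=\Phi^{-1}(\dot c),\qquad \dot\sigma_G(\tau^-)=-\Phi^{-1}(-\dot c).$$

All modes have the same velocity at the base point. Differentiating (9) along an arbitrary mode $S$ therefore gives $\dot c=R_0\dot\mu_G+\dot C_G$, where $\dot\mu_G$ is supported in $S$ and $\dot C_G$ in $I_0\setminus S$.

If $k(\tau,S,i)>1$, both vectors have $i$-th component zero. Then $\dot c=0$ if $I_0=\{i\}$, and $\dot c$ is a multiple of $R_0e_j$ or of $e_j$ if $I_0=\{i,j\}$. In either case $\dot c$ or $-\dot c$ is the image under $\Phi$ of a vector with $i$-th component zero. So a one-sided derivative of $\sigma_i$ vanishes. ∎

The next result shows that a generic family is $C^1$ at all parameters near $p_0$, including those at which the structure changes.

**THEOREM 5.3** *Assume (B1)–(B4) and consider a $C^\infty$-perturbation with $P=\mathbb R^d$. Add to each $C_i$ a polynomial $\pi_i(t)$ of degree at most $d+1$, and shift the boundary conditions by $\beta$ as in (16). There is a neighborhood $V$ of $p_0$ such that, for almost all small $(\pi,\beta)$, the map $\Sigma$ is locally of class $C^{1,1/(d+1)}$ on all of $V$.*

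PROOF. Theorem 3.2, applied with the parameter $(p,\pi,\beta)$, provides $V$ and the extremals. They satisfy (B1) and (B2).

Suppose one of them has index at least $d+2$, attained at time $t$. Cover $[a,b]$ by finitely many neighborhoods on which the modes are defined. For one of these modes $S$ and some $i\notin S$,

$$\pi_i^{(j)}(t)=-(X^S)^j\big[C_i(\cdot,x,u^S,p)\big](t,z(t)),\qquad j=0,\dots,d+1 .$$

Mode $S$ does not involve $\pi_i$. So these equations give $\pi_i$ as a smooth function of $t$, $z(t)$, $p$ and the other polynomials. Then $\beta$ is a Lipschitz function of these variables and $\nu$. The number of variables is

$$1+2n+d+(s-1)(d+2)+r ,$$

which is one less than the dimension of the space of all $(\pi,\beta)$. The exceptional $(\pi,\beta)$ therefore form a null set.

For all other $(\pi,\beta)$, every extremal with $p\in V$ has index at most $d+1$ or no junction points. By Theorem 4.2 and Lemma 3.1, its shooting matrix exists. This matrix is close to the nominal one by strict differentiability, and hence regular. The proof of Theorem 5.1(1) now applies at every $p\in V$. ∎

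## 6. Three examples

The first two examples use the following problem with controls $v,u_1,\dots,u_N$: minimize

$$\frac12\int_{-1/2}^{1/2}\Big\{\Big(v-\sum_{j=1}^Na_ju_j+\theta(t)\Big)^2+\rho\sum_{j=1}^N(u_j-t)^2\Big\}dt \tag{20}$$

subject to

$$\dot x=v,\qquad x(-1/2)=0,\qquad v\ge0,\qquad u_j\ge0 .$$

The $a_j$ are integers with $a_0\geq1$ and $a_1+\dots+a_N=0$, and $\rho>\max_{j\ge1}|a_j|\sum_{j\ge0}|a_j|$. We take $\theta(t)=a_0t-t^k$ with $2\le k\le\infty$, where $t^\infty:=0$.

The adjoint is zero, so the integrand is minimized pointwise. It is strictly convex in the controls. The shooting matrix is the identity, and $Q=0$ solves the Riccati equation.

In a given mode, let $T$ be the set of those $j$ for which $u_j$ is free. If $v$ is free, then

$$u_j=t\quad(j\in T),\qquad v=t\sum_{j\in T}a_j-\theta(t). \tag{21}$$

If $v=0$, its multiplier $\mu_v$ and the free controls are

$$\mu_v=\frac{\theta(t)-t\sum_{j\in T}a_j}{1+\rho^{-1}\sum_{j\in T}a_j^2},\qquad u_j=t+\frac{a_j\mu_v}\rho\quad(j\in T). \tag{22}$$

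For $t<0$, the optimal solution is (21) with $T=\emptyset$, and the constraints on the $u_j$ have multipliers $-\rho t>0$. For $t>0$, it is (22) with $T=\{1,\dots,N\}$. Each constraint thus has one boundary arc, with a positive multiplier and a non-tangential junction at $t=0$. Assumptions (B1)–(B4) hold.

By the choice of $\rho$, all free $u_j$ in (21) and (22) have simple zeros at $t=0$. Only $v$ in (21) can vanish to higher order. Hence

$$\kappa=\begin{cases}k&\text{if }\sum_{j\in T}a_j=a_0\text{ for some }T\subset\{1,\dots,N\},\\ 1&\text{otherwise.}\end{cases} \tag{23}$$

**EXAMPLE 1 (Three non-tangential junctions)** Take $N=2$, $(a_0,a_1,a_2)=(1,1,-1)$ and $\rho=4$. By (23), $\kappa=k$. So every index $2\le\kappa\le\infty$ occurs, and the bound $|I_0|\le2$ in Corollary 5.2 cannot be raised.

For $k=\infty$ the loss of differentiability is explicit. Replace the expression in braces in (20) by

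$$(v-u_1+u_2+t+p_1-p_2)^2+4(u_1-t-p_1)^2+4(u_2-t+p_1)^2 .$$

By strict convexity, the optimal $v$ is the positive part of the value it takes when the constraint $v\ge0$ is dropped:

$$v=\big((t+p_1)^+-(t-p_1)^+-t-p_1+p_2\big)^+ .$$

For small $p$ with $p_1\ge0$, integration gives

$$x(1/2,p)=\tfrac12\big(\tfrac12-p_1+p_2\big)^2+2\,p_1\,p_2^+ .$$

The optimal state is not differentiable at $(p_1,0)$ for any small $p_1>0$.

The data are polynomial, and each constraint acts on a single control component. The problem becomes autonomous when $t$ is added as a second state. The shooting matrix is then triangular with unit diagonal, and the Riccati equation has a solution $\operatorname{diag}(0,q(t))$ with $q(1/2)=0$, found by one integration. Thus the extension stated in the conclusion of Maurer and Pesch 1994 needs a restriction on coinciding junction points.

**EXAMPLE 2 (The cost of checking differentiability)** Consider the problems of minimizing

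$$\int_{-1/2}^{1/2}\big(\tfrac12u^*Mu-t\,c^*u\big)dt\qquad\text{subject to}\quad\dot x=u_1,\quad x(-1/2)=0,\quad u\ge0 .$$

Here $M$ is symmetric positive definite, $M$ and $c$ are rational, and $t=0$ is the only junction point. *In this class it is coNP-complete to decide whether the solution is $C^1$ near $p_0$ for every $C^\infty$-perturbation.*

Each $\gamma_i^S$ is linear in $t$, and its slope is found by solving a linear system. By Theorem 5.1, the answer is negative exactly when some slope is zero. The pair $(S,i)$ is a certificate for this, so the question is in coNP.

For hardness we use SUBSET SUM, which is NP-complete (Garey and Johnson 1979). Given positive integers $a_0,\dots,a_{N-1}$, it asks whether some of $a_1,\dots,a_{N-1}$ add up to $a_0$. Put $a_N=-(a_1+\dots+a_{N-1})$, so that every subset containing $N$ has sum at most $0$. With $k=\infty$, problem (20) belongs to the class, up to an additive constant. By (23), differentiability fails exactly when the instance is solvable. A related reduction was used for degeneracy in linear programming by Chandrasekaran, Kabadi and Murty 1982.

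**EXAMPLE 3 (The generic exponent is optimal)** For $p\in\mathbb R^d$ near $p_0=0$, minimize $\frac12\int_{-1}^1(u-\theta(t,p))^2dt$ subject to $\dot x=u$, $x(-1)=0$ and $u\ge0$, where

$$\theta(t,p)=t^{d+1}+p_1+p_2t+\dots+p_dt^{d-1}.$$

Assumptions (B1)–(B4) hold, and $\kappa=d+1$. *Let $V$ be a small neighborhood of $0$. For all smooth data sufficiently $C^{d+3}$-close to these, $p\mapsto x\in C[-1,1]$ is not locally of class $C^{1,\alpha}$ on $V$ for any $\alpha>1/(d+1)$.*

To see this, regard the change of the data, on a fixed compact neighborhood, as a further Banach parameter. This gives a $C^{d+3}$-perturbation. By Theorem 5.1(1), the solution is $C^1$ jointly in both parameters. Put $w=w_1^\emptyset$. For the unchanged data, the map

$$(t,p)\mapsto\big((X^\emptyset)^jw\,(t,z(t,p),p)\big)_{j=0,\dots,d}$$

equals $(\partial_t^j\theta)_{j=0,\dots,d}$, which has a regular zero at the origin. By the Brouwer degree, this map still has a zero $(t_*,p_*)$ near the origin after a small change of the data. By (10) and Gronwall's inequality, $w=O(|t-t_*|^{d+1})$ along $z(\cdot,p_*)$.

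The total derivative of $w$ with respect to $p_1$ is close to $1$. So for small $q>0$ there is an interval of length $cq^{1/(d+1)}$ on which the constraint is inactive for $p_*+qe_1$ and strictly active for $p_*-qe_1$. On this interval, $\partial\dot x/\partial p_1$ is close to $1$ in the first case and close to $0$ in the second. Integration shows that the two functions $\partial x/\partial p_1$ differ by at least $c'q^{1/(d+1)}$ in the maximum norm, with $c'>0$. Hence the exponent in Theorem 5.3 cannot be improved.

## 7. Conclusion

For smooth nominal problems satisfying (B1)–(B4), the junction index decides how far the theorem of Maurer and Pesch extends. The solution is $C^1$ under all $C^\ell$-perturbations exactly when $\kappa<\ell$. For finite $\kappa$, the Hölder exponent of its derivative under smooth perturbations is $1/\kappa$ in the worst case. These statements concern the state, the adjoint, and the control and multiplier in $L^1$. They do not concern the junction points themselves, whose number may change with $p$.

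When at most two constraints have a junction at the same interior time, non-tangentiality is the exact condition for $C^2$-perturbations. With three or more, active sets that the nominal solution never uses also matter. Unless P = NP, no polynomial-time test can then decide the question for an arbitrary number of controls.

Our counterexamples for general nominal problems perturb the cost, the constraints and the boundary conditions. We leave open the exact condition when only the initial state varies.
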